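# Certifiable Error in $\ell_1$-Constrained Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zerbib, Li, Hsieh and Cevher bounded the error of the constrained lasso by a sparse-estimation term plus $(\sigma\delta)^{1/2}(n^{-1}\log p)^{1/4}$, where $\delta$ is the amount by which the constraint radius $c$ exceeds the $\ell_1$-norm of the parameter. We determine how far any estimator can reduce the second term, if its error bound must be computed from the data and hold on the whole $\ell_1$-ball. The design is fixed and normalized, $p\ge n^{1+\gamma}$ for some $\gamma>0$, $\log p\ll n$, and $c\le\sigma\sqrt{n/\log p}$. If the noise may be any subgaussian vector, the order of the term cannot be reduced for any design, at any parameter with $\delta\ge\sigma\sqrt{n^{-1}\log p}$. For i.i.d. noise, a non-decreasing function $\rho(\delta)\ge\sigma\sqrt{n^{-1}\log p}$ can replace it on some design if and only if, up to constant factors,**

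$$n\ \ge\ \sigma^2\sqrt{\log p}\int_0^c\frac{d\delta}{\rho(\delta)^3}+\log p\,\sup_{0<\delta\le c}\frac{\delta^2}{\rho(\delta)^2}.$$

**For $c=\sigma=1$, $\log p\le n^{1/3}$ and constant $\delta$, the best order is therefore $(\log p)^{1/6}n^{-1/3}$, whereas isotropic subgaussian designs cannot go below $n^{-1/4}$. In this setting, the best single design for all $\delta$ loses a factor of order exactly $(\log n)^{1/3}$.**

## I. Introduction

### A. Problem Formulation

We observe a design matrix $X\in\mathbb R^{n\times p}$ and

$$y=X\beta^*+\sigma w,$$

where $w$ is noise and $\|\beta^*\|_1\le c$. The numbers $c,\sigma>0$ are known. The constrained lasso $\hat\beta_n$ minimizes $\|y-X\beta\|_2$ over the ball $c\mathcal B_1=\{\beta:\|\beta\|_1\le c\}$. Put

$$\lambda:=\sigma\sqrt{\frac{\log p}{n}},\qquad \delta(\beta):=c-\|\beta\|_1,\qquad R(\beta):=\Big(\lambda\sum_j\min\{|\beta_j|,\lambda\}\Big)^{1/2}.$$

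We call $\delta(\beta)$ the *slack*. If $\beta$ is $s$-sparse, then $R(\beta)\le\lambda\sqrt s$.

Under a relaxed restricted strong convexity (RSC) condition, the main theorem of Zerbib, Li, Hsieh and Cevher [21] gives, with high probability,

$$\|\hat\beta_n-\beta^*\|_2\lesssim R(\beta^*)+\sqrt{\lambda\,\delta(\beta^*)}.\tag{1}$$

This form is obtained by taking their index set to be $\{j:|\beta_j^*|>\lambda\}$ and their radius $t_n$ to be of the order of the right-hand side.

Other estimators, such as the Dantzig selector [6], have error of order $R(\beta^*)$ on well-conditioned designs, with no slack term. But $R(\beta^*)$ is unknown, so this does not tell the user how accurate the estimate is. The bound (1) does, because it remains valid when $\hat\beta_n$ is substituted for $\beta^*$ on the right (Proposition III.1).

We ask how far the slack term in (1) can be improved while keeping this property. Both the estimator and the design may be changed.

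### B. Related Work

Chatterjee [9] and Berk, Plan and Yilmaz [3] proved that the lasso itself is sensitive to its radius. The minimax bounds in [5], [18] apply to all estimators. They concern the worst parameter in a class and do not describe the effect of the slack.

An error bound computed from the data is an honest confidence ball. The obstruction at the rate $n^{-1/4}$ goes back to Li [16]. Nickl and van de Geer [17] established it for sparse regression with i.i.d. designs, using the testing bounds of [14]; see also [4]. They also treated parameters of bounded $\ell_1$-norm when $p\le n$. In matrix estimation, a known trace together with positivity permits adaptive confidence sets in nuclear norm [8]. That situation is analogous to zero slack. These works do not optimize over the design.

Arias-Castro [1] showed that a few repeated random measurements detect a vector at nearly the parametric rate, when the error probability is averaged over the design. He raised the question of guarantees for a fixed design. That is the setting of [21, Theorem IV.1] and of this paper.

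Jia and Polyanskiy [15] bounded testing complexity from below by the square root of estimation complexity, up to logarithms and a scale factor, for orthosymmetric convex sets. Our bound at a single slack has a similar form, although $X\mathcal B_1$ need not be orthosymmetric. Our main theorem requires more than a bound at each slack separately: it shows that different slacks compete for the spectrum of the design.

The upper bound uses sample splitting and loss estimation as in [17], [19], and repeated measurements as in [1]. The tools borrowed for the lower bounds are credited where they appear.

### C. Contributions

Under the assumptions of Section IV, we prove the following.

- For i.i.d. noise, we characterize, up to constants, the non-decreasing functions $\rho(\delta)\ge\lambda$ that can replace the slack term in (1). The lower bound holds for every normalized design (Theorem IV.1). It is attained by designs with entries $\pm1$ (Theorem IV.2).
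- For $c=\sigma=1$ and $\log p\le n^{1/3}$, the optimal term at a given slack is $(\delta\sqrt{\log p}/n)^{1/3}$, up to an additive $\lambda$. No single design attains it at all slacks, and we find the exact order of the loss (Corollary 1).
- If the subgaussian noise entries may be dependent, the slack term in (1) is unavoidable for every normalized design and every parameter with slack at least $\lambda$ (Theorem IV.3).

## II. Notation and Basic Definitions

Throughout, $p\ge2$ and $L:=\log p$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends at most on the exponent $\gamma$ of Assumption 1. Any further dependence is shown by a subscript. We write

$$M_0(\beta):=\sum_j\min\{|\beta_j|,\lambda\},\qquad M(\beta):=M_0(\beta)+\delta(\beta)=c-\sum_j(|\beta_j|-\lambda)_+.$$

Thus $R^2=\lambda M_0$, and the right-hand side of (1) has the order of $\sqrt{\lambda M(\beta^*)}$.

**Definition II.1.** A design is *normalized* if each column has Euclidean norm at most $\sqrt n$.

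**Definition II.2.** For a random variable, $\|\xi\|_{\psi_2}:=\sup_{q\ge1}q^{-1/2}(\mathbb E|\xi|^q)^{1/q}$. For a random vector, $\|w\|_{\psi_2}:=\sup_{\|x\|_2=1}\|\langle x,w\rangle\|_{\psi_2}$. We use three noise classes:

- *Gaussian noise*: $w\sim N(0,I_n)$.
- *I.i.d. noise*: the entries of $w$ are i.i.d. and centered, with $\|w_i\|_{\psi_2}\le1$.
- *Subgaussian vector noise*: $w$ is centered and $\|w\|_{\psi_2}\le1$.

The first class is contained in each of the others.

We need three standard facts.

**(F1)** If $B$ has $p$ columns of norm at most one, then in each noise class $\|B^Tw\|_\infty\lesssim\sqrt L$ with probability at least $0.95$. This follows from the subgaussian tail bounds in [20] and a union bound.

**(F2)** Let $d:=\lceil C_1L\rceil$, with $C_1$ a suitable universal constant. For each $k\le p$ there is a $kd\times p$ matrix $B_k$, with entries $\pm(kd)^{-1/2}$, such that $\frac12\|v\|_2\le\|B_kv\|_2\le\frac32\|v\|_2$ for all $k$-sparse $v$. Random signs have this property with high probability [2].

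Split an arbitrary $v$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|v\|_1/\sqrt k$. Hence, for all $v$,

$$\|v\|_2\le2\|B_kv\|_2+\frac{4\|v\|_1}{\sqrt k},\qquad\|B_kv\|_2\le\frac32\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt k}\Big).\tag{2}$$

**(F3)** Let $\theta,\theta'$ be i.i.d. random vectors with finite support. Mix the laws $N(\pm\theta,I)$ over $\theta$ and a uniform sign. The $\chi^2$-divergence of this mixture from $N(0,I)$ equals $\mathbb E\cosh\langle\theta,\theta'\rangle-1$. The total variation distance is at most half the square root of this quantity.

## III. Error Certificates

### A. Definition of a Certificate

**Definition III.1.** Fix $X,c,\sigma$ and a noise class. A *certificate* is a pair of statistics $(\tilde\beta,\tilde r)$ such that

$$\mathbb P_\beta\{\|\tilde\beta-\beta\|_2\le\tilde r\}\ge0.9$$

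for every $\beta\in c\mathcal B_1$ and every noise law in the class. Its *size* at $\beta$, denoted by $r(\beta)$, is the least $t$ for which $\mathbb P_\beta\{\tilde r\le t\}\ge0.9$ under every such law.

We first show that (1) yields a certificate. The following lemma applies the argument of [21, Proposition V.2] in both directions.

**Lemma III.1.** *Let $\beta,\beta'\in c\mathcal B_1$ and $v=\beta'-\beta$. Suppose that $\|v\|_2^2\le K\lambda\|v\|_1$ for some $K\ge1$. Then*

$$\|v\|_1\le4KM_0(\beta)+2(\|\beta'\|_1-\|\beta\|_1).\tag{3}$$

*Consequently, $\|v\|_1\le4K\min\{M(\beta),M(\beta')\}$ and $M(\beta')\le5KM(\beta)$.*

*Proof.* Let $S=\{j:|\beta_j|>\lambda\}$, so that $M_0(\beta)=\lambda|S|+\|\beta_{S^c}\|_1$. The triangle inequality gives

$$\|v\|_1\le2\|v_S\|_1+2\|\beta_{S^c}\|_1+\|\beta'\|_1-\|\beta\|_1.$$

Moreover, $2\|v_S\|_1\le2\sqrt{|S|K\lambda\|v\|_1}\le\frac12\|v\|_1+2K\lambda|S|$. This proves (3), and hence $\|v\|_1\le4KM(\beta)$. The hypothesis is symmetric in $\beta$ and $\beta'$. The last claim follows because $M$ is $1$-Lipschitz in the $\ell_1$-norm. □

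**Proposition III.1.** *Suppose that $c\le\sigma\sqrt{n/L}$, that $X$ is normalized, and that for some $\mu\in(0,1]$,*

$$\mu\|v\|_2^2\le\frac1n\|Xv\|_2^2+\frac Ln\|v\|_1^2\quad\text{for all }v.\tag{4}$$

*In each noise class, $\hat\beta_n$ and a constant multiple of $\sqrt{\lambda M(\hat\beta_n)}$ form a certificate with $r(\beta)\lesssim_\mu R(\beta)+\sqrt{\lambda\delta(\beta)}$.*

*Proof.* Let $v=\hat\beta_n-\beta^*$. On the event in (F1), optimality of $\hat\beta_n$ gives

$$\frac1n\|Xv\|_2^2\le\frac\sigma n\langle X^Tw,v\rangle\lesssim\lambda\|v\|_1.$$

Also $(L/n)\|v\|_1\le2cL/n\le2\lambda$. So Lemma III.1 applies with $K\lesssim1/\mu$, and

$$\|v\|_2^2\le4K^2\lambda M(\hat\beta_n)\le20K^3\lambda M(\beta^*).\qquad\square$$

Condition (4) is a form of RSC that does not refer to $\beta^*$. Random sign matrices satisfy it with a universal $\mu$, with high probability, when $n/L$ is large.

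### B. Discussions

An estimator can have zero error at any one prescribed parameter. A certificate cannot be arbitrarily small there, since it must also cover the parameters that produce similar data. Slack leaves room for such parameters in every direction.

**Lemma III.2.** *Let $v$ be a finitely supported random vector with $\|v\|_1\le\delta(\beta)$ and $\|v\|_2\ge t$. Consider the law of the data at $\beta$ under one noise law in the class, and the mixture over $v$ of the laws at $\beta+v$ under another. If their total variation distance is at most $1/2$, then every certificate has $r(\beta)\ge t/2$.*

*Proof.* The event $\{\|\tilde\beta-\beta\|_2\le\tilde r\le r(\beta)\}$ has probability at least $0.8$ at $\beta$. If $r(\beta)<t/2$, then on this event no point $\beta+v$ is covered. All these points lie in $c\mathcal B_1$, so the event has probability at most $0.1$ under the mixture. This is a contradiction. □

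## IV. Main Result and Its Implications

**Assumption 1.** *For some $\gamma>0$, we have $p\ge n^{1+\gamma}$ and $n\ge C_0\log p$, where $C_0$ is a sufficiently large constant depending on $\gamma$.*

**Assumption 2.** *The radius satisfies $c\le\sigma\sqrt{n/\log p}$; equivalently, $cL/n\le\lambda$.*

For fixed $c$ and $\sigma$, the second assumption holds once $n/\log p$ is large.

For a measurable function $\rho:[0,c]\to(0,\infty]$, define

$$N(\rho):=\sigma^2\sqrt{\log p}\int_0^c\frac{d\delta}{\rho(\delta)^3}+\log p\,\sup_{0<\delta\le c}\frac{\delta^2}{\rho(\delta)^2}.$$

**Theorem IV.1 (Necessity).** *Let Assumption 1 hold. Consider any normalized design and any certificate for Gaussian noise. Let $\rho\ge\lambda$ be measurable. Suppose that for each $\delta\in(0,c]$ there is at least one $\beta$ with $\delta(\beta)\ge\delta$ and $r(\beta)\le\rho(\delta)$. Then $N(\rho)\lesssim n$.*

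*Proof.* See Sections V-A and V-B. □

**Theorem IV.2 (Sufficiency).** *Let Assumptions 1 and 2 hold, and let $\rho$ be non-decreasing with $N(\rho)\le n$. There are a design with entries $\pm1$, satisfying (4) with a universal $\mu$, and a certificate for i.i.d. noise such that*

$$r(\beta)\lesssim R(\beta)+\min\Big\{\rho(\delta(\beta)),\sqrt{\lambda\delta(\beta)}\Big\}\quad\text{for all }\beta\in c\mathcal B_1.$$

*Proof.* See Section V-C. □

The two theorems match for non-decreasing $\rho\ge\lambda$. Indeed, the vector $(c-\delta)e_1$ has slack $\delta$ and $R\le\lambda$, so any bound $r\lesssim R+\rho$ falls under Theorem IV.1, applied to a multiple of $\rho$. Constant factors can be absorbed, because $K^{-3}N(\rho)\le N(K\rho)\le K^{-2}N(\rho)$ for $K\ge1$.

The supremum in $N(\rho)$ is the classical obstruction given by the Gelfand widths of $\mathcal B_1$ [11]. The integral is the effect of the noise.

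**Corollary 1.** *Let Assumption 1 hold, with $c=\sigma=1$ and $\log p\le n^{1/3}$. Take the noise class to be Gaussian or i.i.d., and set*

$$\rho_*(\delta):=\max\Big\{\lambda,\Big(\frac{\delta\sqrt{\log p}}n\Big)^{1/3}\Big\}.$$

1. *For every normalized design, every certificate and every $\beta\in\mathcal B_1$, we have $r(\beta)+\lambda\gtrsim\rho_*(\delta(\beta))$.*
2. *For each $\delta_0\in(0,1]$, some normalized design and certificate satisfy $r(\beta)\lesssim R(\beta)+\rho_*(\delta_0)$ whenever $\delta(\beta)\le\delta_0$.*
3. *The infimum of the $K\ge1$ for which one normalized design and certificate satisfy $r(\beta)\le K[R(\beta)+\rho_*(\delta(\beta))]$ on all of $\mathcal B_1$ has order $(\log n)^{1/3}$.*

*Proof.* For the first claim, apply Theorem IV.1 with $\rho=r(\beta)+\lambda$ on $[0,\delta(\beta)]$ and $\rho=\infty$ elsewhere.

Next, $L\delta^2/\rho_*(\delta)^2\le(Ln)^{2/3}\le n$ on $[0,1]$. The second claim therefore follows from Theorem IV.2, with $\rho=2\rho_*(\delta_0)$ on $[0,\delta_0]$ and $\rho=\infty$ elsewhere.

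The two terms of $\rho_*$ are equal at $\delta=L/\sqrt n$, so

$$\sqrt L\int_0^1\frac{d\delta}{\rho_*(\delta)^3}=n\Big(1+\log\frac{\sqrt n}L\Big)\asymp n\log n.$$

Theorem IV.1, applied to $2K\rho_*$ at the vectors $(1-\delta)e_1$, gives $K^3\gtrsim\log n$. Theorem IV.2, applied to a large multiple of $(\log n)^{1/3}\rho_*$, gives the reverse bound. □

With $\delta_0=1$, the second claim provides a confidence ball that is honest on $\mathcal B_1$ and has radius of order

$$\sqrt{\frac{s\log p}n}+\frac{(\log p)^{1/6}}{n^{1/3}}$$

at every $s$-sparse vector in $\mathcal B_1$, without knowledge of $s$.

The next two results show that this gain depends both on the noise class and on the choice of design. The proof of (1) does not use independence of the noise entries, and in that generality its slack term is optimal.

**Theorem IV.3.** *Let Assumptions 1 and 2 hold. For every normalized design, every certificate for subgaussian vector noise, and every $\beta$ with $\delta(\beta)\ge\lambda$,*

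$$r(\beta)\gtrsim\sqrt{\lambda\,\delta(\beta)}.$$

*Proof.* See Section V-D. □

**Proposition IV.1.** *Let Assumption 1 hold and $n\ge\log^2p$. Let the rows of $X$ be i.i.d., with second-moment matrix $I_p$ and subgaussian norm at most $\alpha$. With probability at least $0.9$ over $X$, every certificate for Gaussian noise satisfies*

$$r(\beta)\gtrsim_\alpha\min\Big\{\sqrt{\lambda\,\delta(\beta)},\ \sigma n^{-1/4}\Big\}\quad\text{whenever }\delta(\beta)\ge\lambda.$$

*Proof.* See Section V-E. □

This proposition adapts the bounds of [14], [17] to our setting and is included for comparison. It shows that, on the random designs of [21], the slack term in (1) cannot be improved for $\lambda\le\delta\le\sigma/\sqrt{\log p}$.

## V. Proofs

Divide $y$ by $\sigma$, and divide all parameters and radii by $\sigma/\sqrt n$. With $A:=X/\sqrt n$, the model becomes

$$z=A\beta^*+w,\qquad\lambda=\sqrt L,\qquad\frac{N(\rho)}n=\sqrt L\int_0^c\frac{d\delta}{\rho(\delta)^3}+\frac Ln\sup_\delta\frac{\delta^2}{\rho(\delta)^2}.$$

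We use these units throughout the section. Set $\kappa:=\gamma/(12+12\gamma)$. Assumption 1 gives $p/n\ge p^{12\kappa}$ and, for $C_0$ large enough, $\kappa L\ge4$.

### A. Construction of Undetectable Perturbations

The usual random sparse perturbation can be easy to detect when the design has a few dominant singular directions. We show that about $k\log p$ such directions can be avoided exactly, while the perturbation stays undetectable in the others.

Fix an integer $1\le k\le n$ and a number $a>0$. Put

$$t:=a\sqrt k,\qquad q:=\lfloor p/(2k)\rfloor\ge p/(4k).$$

Given a set $G$ of $kq$ coordinates, split it into $k$ blocks of size $q$. Let $\mathcal U$ consist of the vectors supported on $G$ that have exactly one non-zero entry, equal to $\pm a$, in each block. Each $u\in\mathcal U$ has $\|u\|_1=ak$ and $\|u\|_2=t$.

**Lemma V.1.** *Any subset containing at least half of $\mathcal U$ contains at least $e^{3\kappa kL}$ points with pairwise distances at least $t$.*

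*Proof.* Each block in which two elements differ adds at least $2a^2$ to their squared distance. Elements at distance less than $t$ therefore agree in more than $k/2$ blocks. The fraction of $\mathcal U$ that does so with a given element is at most $2^k(2q)^{-k/2}$. A maximal separated subset thus has cardinality at least

$$\tfrac12(q/2)^{k/2}\ge\big(p/(32k)\big)^{k/2}\ge p^{3\kappa k}.\qquad\square$$

The next lemma is a standard volume argument, of the kind that relates entropy numbers to Gelfand widths [7].

**Lemma V.2.** *Let $\mathcal K$ be compact, convex and symmetric, and contained in the Euclidean ball of radius $t$ about the origin. Suppose that it contains more than $9^m$ points with pairwise distances at least $t$. For every linear map $Q$ of rank at most $m$, there is $v\in\mathcal K$ with $Qv=0$ and $\|v\|_2\ge t/3$.*

*Proof.* As $u$ runs over the given points, the sets $Qu+\frac18Q\mathcal K$ lie in $\frac98Q\mathcal K$. By comparison of volumes in the span of $Q\mathcal K$, two of them intersect. So $Q(u_1-u_2)=\frac14Qu_3$ for distinct given points $u_1,u_2$ and some $u_3\in\mathcal K$. Take $v=\frac49(u_1-u_2-\frac14u_3)$. □

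**Proposition V.1.** *Let $A$ be any matrix, and let $P$ be an orthogonal projection on $\mathbb R^n$ of rank at most $\kappa kL$. Define*

$$H:=A^T(I-P)A,\qquad W:=\sum_{j,l=1}^p\big(\cosh(a^2H_{jl})-1\big).$$

*If $k^2W/p^2\le1/640$, then every certificate for Gaussian noise has $r(\beta)\ge a\sqrt k/6$ whenever $\delta(\beta)\ge ak$.*

*Proof.* At least half of the indices $j$ satisfy $\sum_l(\cosh(a^2H_{jl})-1)\le2W/p$. Choose $G$ among them, and let $u$ be uniform on $\mathcal U$. By independence of the blocks, for every $h\in\mathbb R^p$,

$$\mathbb E\cosh\langle u,h\rangle\le\exp\Big(\frac1q\sum_{j\in G}\big(\cosh(ah_j)-1\big)\Big).\tag{5}$$

Define the non-negative, even, convex function

$$\Psi(v):=\frac1q\sum_{j\in G}\big(\cosh(a(Hv)_j)-1\big).$$

Taking $h=Hv$ in (5) gives

$$\mathbb E\cosh\langle u,Hv\rangle\le e^{\Psi(v)}.\tag{6}$$

Taking $h=aHe_j$ with $j\in G$ gives $\mathbb E\cosh(a(Hu)_j)\le e^{2W/(pq)}$. Since $2W/(pq)\le8kW/p^2\le1/(80k)$, we obtain

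$$\mathbb E\Psi(u)\le k\big(e^{1/(80k)}-1\big)\le1/40.\tag{7}$$

We now choose a sequence $v_1,v_2,\dots$ in the set

$$\mathcal V:=\{v:\ PAv=0,\ \|v\|_1\le ak,\ t/3\le\|v\|_2\le t,\ \Psi(v)\le1/10\}.$$

Suppose that $v_1,\dots,v_i$ have been chosen, where $i\ge0$. Put

$$\Phi_i(v):=\sum_{l\le i}\big(\cosh\langle v,Hv_l\rangle-1\big).$$

By (6), $\mathbb E\Phi_i(u)\le i(e^{1/10}-1)\le i/8$. The set

$$\mathcal K_i:=\{v:\ \|v\|_1\le ak,\ \|v\|_2\le t,\ \Psi(v)\le1/10,\ \Phi_i(v)\le i/2\}$$

is compact, convex and symmetric. By (7) and Markov's inequality, each of its last two constraints excludes at most a quarter of $\mathcal U$. Lemma V.1 shows that $\mathcal K_i$ contains at least $e^{3\kappa kL}>9^{\kappa kL}$ points with pairwise distances at least $t$. Lemma V.2, with $Q=PA$, then provides $v_{i+1}\in\mathcal V$ such that $\Phi_i(v_{i+1})\le i/2$.

Draw $v,v'$ independently and uniformly from the list $v_1,\dots,v_J$. On $\mathcal V$ we have $\langle Av,Av'\rangle=\langle v,Hv'\rangle$. Therefore

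$$\mathbb E\cosh\langle Av,Av'\rangle-1\le\frac2{J^2}\sum_{i<J}\frac i2+\frac{\cosh(\|H\|_{\rm op}t^2)}J\le1$$

for $J$ large enough. Give $v$ an independent uniform sign. By (F3), the mixture of the laws at $\beta+v$ is within total variation distance $1/2$ of the law at $\beta$. Lemma III.2 gives $r(\beta)\ge t/6$. □

### B. Proof of Theorem IV.1

*Step 1: the supremum.* Let $k_0=\lceil n/(\kappa L)\rceil\le n$. Apply Proposition V.1 with $k=k_0$, $P=I$ and $a=\delta/k_0$. Then $W=0$, and we get

$$\delta^2/\rho(\delta)^2\le36k_0\lesssim n/L.\tag{8}$$

*Step 2: an inequality for the spectrum.* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $AA^T/p$, followed by zeros. Normalization gives $\sum_is_i\le1$. Fix an even integer $m\in[\kappa L/2,\kappa L]$, and define

$$T_k:=\Big(\sum_{i>km}s_i^2\Big)^{1/2}.$$

We claim that

$$\sum_{k=1,2,4,\dots}\sqrt{km}\;T_k\le7.\tag{9}$$

For $h\ge-1$, let $D_h=\{i:2^hm<i\le2^{h+1}m\}$ and $E_h=\sum_{i\in D_h}s_i$. By monotonicity, $\|s_{D_h}\|_2\le2E_{h-1}/\sqrt{2^hm}$ for $h\ge0$. Also $T_{2^j}\le\sum_{h\ge j}\|s_{D_h}\|_2$. The sum in (9) is thus at most

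$$2\sum_{h\ge0}E_{h-1}\sum_{j=0}^h2^{(j-h)/2}\le\frac2{1-2^{-1/2}}\le7.$$

*Step 3: slacks with a large radius.* Write $t(\delta):=7\rho(\delta)$ and $I:=\{\delta\in(0,c]:\delta^2\le2t(\delta)^4\}$. Since $\rho\ge\sqrt L$,

$$\int_I\frac{d\delta}{\rho(\delta)^3}\lesssim\int_0^\infty\min\{L^{-3/2},\delta^{-3/2}\}\,d\delta=\frac3{\sqrt L}.\tag{10}$$

*Step 4: the remaining slacks.* Partition $(0,c]\setminus I$ into the sets

$$I_k:=\{\delta\notin I:\ k\le\delta^2/t(\delta)^2<2k\},\qquad k=1,2,4,\dots$$

Fix $\delta\in I_k$ and write $t=t(\delta)$. Then $k>t^2$ by the definition of $I$, and $k\le n$ by (8). Set $a=t/\sqrt k$, so that $a\le1$ and $ak\le\delta$.

Let $P$ project onto the leading $\min\{km,n\}$ eigenvectors of $AA^T$. The corresponding matrix $H$ has $|H_{jl}|\le1$ and $\sum_{j,l}H_{jl}^2=p^2T_k^2$. Since $\cosh x-1\le x^2$ for $|x|\le1$,

$$k^2W/p^2\le k^2a^4T_k^2=t^4T_k^2.$$

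By hypothesis, some $\beta$ with slack at least $\delta$ has $r(\beta)\le t/7<t/6$. So the condition of Proposition V.1 must fail, which forces $t^2T_k>1/26$.

Every $\delta\in I_k$ therefore satisfies $\delta^2>k/(26T_k)$, as well as $t(\delta)>\delta/\sqrt{2k}$. For non-empty $I_k$, it follows that

$$\int_{I_k}\frac{d\delta}{t(\delta)^3}\le(2k)^{3/2}\int_{\sqrt{k/(26T_k)}}^\infty\frac{d\delta}{\delta^3}=26\sqrt{2k}\;T_k.$$

By (9), the sum over $k$ is $O(m^{-1/2})$. Together with (10), this gives $\sqrt L\int_0^c\rho^{-3}\lesssim1$. The theorem follows from this bound and (8). □

### C. Proof of Theorem IV.2

*Step 1: allocation of the rows.* Take $d$ and $B_k$ from (F2). Let $k_*$ be the largest power of two with $10k_*d\le n$. Then $k_*d>n/20$, and $k_*\asymp n/L$. Below, $k$ runs over the powers of two up to $k_*$.

For $j\ge0$, put $\delta_j=2^{-j}c$ and $\rho_j=\rho(\delta_j)$. Monotonicity of $\rho$ and $N(\rho)\le n$ give

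$$\sqrt L\sum_j\frac{\delta_j}{\rho_j^3}\le2,\qquad\frac{\delta_j^2}{\rho_j^2}\le\frac nL.$$

For each $j$ with $\rho_j<\delta_j$, let $k(j)$ be the largest power of two not exceeding $\min\{\delta_j^2/\rho_j^2,k_*\}$. Then $k(j)\asymp\delta_j^2/\rho_j^2$. Define

$$\omega_k:=\frac{\sqrt L}8\sum_{j:\,k(j)=k}\frac{\delta_j}{\rho_j^3},\qquad\text{so that}\quad\sum_k\omega_k\le\frac14.$$

With the convention $1/0=\infty$, let

$$h_k(x):=\frac{x^2}k+\frac{\sqrt{kL}}{\omega_k},\qquad g(x):=\min\Big\{x^2,\min_kh_k(x)\Big\}.$$

If $\rho_j<\delta_j$, then $h_{k(j)}(\delta_j)\lesssim\rho_j^2$. Otherwise $\delta_j^2\le\rho_j^2$. In both cases $g(\delta_j)\lesssim\rho_j^2$. The function $g$ is non-decreasing, and $g(ux)\le u^2g(x)$ for $u\ge1$. Choosing $j$ with $\delta_j\le\delta<2\delta_j$, we obtain

$$g(\delta)\lesssim\rho(\delta)^2\quad\text{for all }\delta\in(0,c].\tag{11}$$

*Step 2: the design.* Stack one copy of the sign matrix $\sqrt{k_*d}\,B_{k_*}$ and, for each $k$, a further $2\lceil\omega_kn/(kd)\rceil$ copies of $\sqrt{kd}\,B_k$. The number of rows is at most

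$$k_*d+2n\sum_k\omega_k+4k_*d\le n.$$

Complete $X$ with arbitrary sign rows, whose responses are ignored. The first block and (2) give (4).

After rescaling, the first block provides $z_0=B_{k_*}\beta^*+\xi_0$, where $\xi_0$ is a part of $w$ multiplied by at most $\sqrt{20}$. For each $k$ with $\omega_k>0$, split the copies into two equal groups, average within each group, and rescale. This provides

$$z_k=B_k\beta^*+\xi_k,\qquad z_k'=B_k\beta^*+\xi_k'.$$

All these noise coordinates are independent and centered. Since $\mathbb Ew_i^2\le2$, the coordinates of $\xi_k$ and $\xi_k'$ have variance at most $2/\omega_k$.

*Step 3: the center.* Let $\tilde\beta$ be a Dantzig selector [6], minimizing $\|\beta\|_1$ over

$$\{\beta\in c\mathcal B_1:\ \|B_{k_*}^T(z_0-B_{k_*}\beta)\|_\infty\le C_2\lambda\}.$$

Set $\tilde\beta=0$ if this set is empty. By (F1), a universal $C_2$ makes $\beta^*$ feasible with probability at least $0.95$.

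Work on that event, and put $\Delta=\tilde\beta-\beta^*$. Then $\|B_{k_*}\Delta\|_2^2\le2C_2\lambda\|\Delta\|_1$. Assumption 2 gives $\|\Delta\|_1/k_*\le2c/k_*\lesssim\lambda$. By (2), $\|\Delta\|_2^2\le K\lambda\|\Delta\|_1$ for a universal $K\ge1$.

Define the statistic $\hat M:=4KM(\tilde\beta)$. Since $\|\tilde\beta\|_1\le\|\beta^*\|_1$, Lemma III.1 yields

$$\|\Delta\|_2\le2KR(\beta^*),\qquad\|\Delta\|_1\le\hat M\le20K^2M(\beta^*).\tag{12}$$

*Step 4: the radius.* Choose $k$ to minimize $h_k(\hat M)$. This choice depends only on $z_0$. Compute

$$U:=\langle z_k-B_k\tilde\beta,\ z_k'-B_k\tilde\beta\rangle,\qquad\tilde r^2:=\min\big\{\hat M^2,\ K\lambda\hat M,\ C_3\big(U_++h_k(\hat M)\big)\big\}.$$

If all $\omega_k$ vanish, omit the third term.

Let $b=\|B_k\Delta\|_2$. Conditionally on $z_0$, the statistic $U$ has mean $b^2$ and variance at most $4b^2/\omega_k+4kd/\omega_k^2$. By Chebyshev's inequality, with probability at least $0.96$,

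$$|U-b^2|\le\frac{10b}{\sqrt{\omega_k}}+\frac{10\sqrt{kd}}{\omega_k}\le\frac{b^2}2+\frac{60\sqrt{kd}}{\omega_k}.\tag{13}$$

The event of Step 3 and (13) hold together with probability greater than $0.9$. On their intersection, the first inequality of (2) gives

$$\|\Delta\|_2^2\le8b^2+32\hat M^2/k\le C_3\big(U_++h_k(\hat M)\big)$$

for a universal $C_3$. The other two terms in $\tilde r^2$ also bound $\|\Delta\|_2^2$. Hence $(\tilde\beta,\tilde r)$ is a certificate.

On the same event, (13) and the second inequality of (2) give $U_+\lesssim\|\Delta\|_2^2+h_k(\hat M)$. By (12),

$$\tilde r^2\lesssim\min\big\{\lambda M(\beta^*),\ R(\beta^*)^2+g(M(\beta^*))\big\}.$$

The first term equals $R(\beta^*)^2+\lambda\delta(\beta^*)$. If $\delta(\beta^*)\le M_0(\beta^*)$, it is at most $2R(\beta^*)^2$. Otherwise $M(\beta^*)\le2\delta(\beta^*)$, and (11) gives $g(M(\beta^*))\lesssim\rho(\delta(\beta^*))^2$. This proves the stated size bound. □

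### D. Proof of Theorem IV.3

We construct a large perturbation $v$ for which $Av$ is itself a subgaussian vector, and so can be mistaken for noise. The argument combines the Gaussian pigeonhole method of Gluskin [13] and Giannopoulos [12] with a minimax argument of Dadush, Garg, Lovett and Nikolov [10].

Let $\delta=\delta(\beta)$, $k=\lfloor\delta/\lambda\rfloor$ and $a=\sqrt{\kappa L}$. Assumption 2 gives $1\le k\le n$. Form $\mathcal U$ as in Section V-A, with any $G$. For uniform $u\in\mathcal U$, we have $\mathbb E\|Au\|_2^2\le a^2k$. By Markov's inequality and Lemma V.1, there is a set $\mathcal T\subset\mathcal U$ of at least $e^{3\kappa kL}$ points, with pairwise distances at least $a\sqrt k$, on which $\|Au\|_2^2\le2\kappa kL$. Put

$$\mathcal V:=\{(u-u')/2:\ u,u'\in\mathcal T,\ u\ne u'\}.$$

Each $v\in\mathcal V$ has $\|v\|_1\le\delta$ and $\|v\|_2\ge a\sqrt k/2$.

Let $\mathcal K\subset\mathbb R^n$ be closed, convex and symmetric, with standard Gaussian measure at least $1/2$. By symmetry, $\mathcal K+x$ has measure at least $\frac12e^{-\|x\|_2^2/2}$. The measures of the sets $\mathcal K+Au$, $u\in\mathcal T$, therefore sum to at least $\frac12e^{2\kappa kL}>1$. Two of them intersect, so $Av\in\mathcal K$ for some $v\in\mathcal V$.

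For $x\in\mathbb R^n$, let $f_x(z):=e^{-\|x\|_2^2/2}\cosh\langle x,z\rangle$. Any finite convex combination $f$ of these functions is non-negative, even and convex, with Gaussian mean one. The preceding paragraph applies to $\mathcal K=\{f\le2\}$, and gives $\min_{v\in\mathcal V}f(Av)\le2$.

By the minimax theorem, for each finite set of points $x$ there is a distribution on $\mathcal V$ such that $\mathbb Ef_x(Av)\le2$ at all of them. The distributions on $\mathcal V$ form a compact set, so one of them works for every $x$. After symmetrization, it satisfies

$$\mathbb Ee^{\langle x,Av\rangle}\le2e^{\|x\|_2^2/2}\quad\text{for all }x\in\mathbb R^n.$$

Thus $Av$ is centered, and $\|\tau Av\|_{\psi_2}\le1/2$ for a universal $\tau\in(0,1]$.

Let $\zeta\sim N(0,I_n)$ be independent of $v$. Both $\zeta/2$ and $\zeta/2+\tau Av$ belong to the noise class, and

$$A\beta+(\zeta/2+\tau Av)=A(\beta+\tau v)+\zeta/2.$$

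Lemma III.2 applies with total variation distance zero. It gives $r(\beta)\ge\tau a\sqrt k/4\gtrsim\sqrt{\lambda\delta}$. □

### E. Proof of Proposition IV.1

Take $P=0$ in Proposition V.1, so that $H=A^TA$. Each entry of $H-I$ is an average of $n$ independent centered variables with subexponential norm $O(\alpha^2)$. By [20, Lemma 5.15], some $\eta=\eta(\alpha)\in(0,1]$ satisfies $\mathbb E\cosh(\eta\sqrt n\,(H-I)_{jl})\le2$ for all $j,l$. By Markov's inequality, with probability at least $0.9$,

$$\sum_{j\ne l}\big(\cosh(\eta\sqrt nH_{jl})-1\big)\le20p^2,\qquad\sum_j\cosh\big(\eta\sqrt n(H_{jj}-1)\big)\le40p.$$

Fix such a design. Set

$$\theta=\min\{\eta/160,\kappa\},\qquad a^2=\theta L\le\eta\sqrt n,\qquad k=\big\lfloor\min\{\delta(\beta)/\lambda,\sqrt n/L\}\big\rfloor\ge1.$$

The ratio $(\cosh(sx)-1)/s^2$ is non-decreasing in $s>0$, and $\cosh(x+x')\le e^{|x|}\cosh x'$. Hence $W\le20p^2a^4/(\eta^2n)+40pe^{a^2}$, and

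$$\frac{k^2W}{p^2}\le\frac{20\theta^2}{\eta^2}+40np^{\theta-1}\le\frac1{1280}+40p^{-11\kappa}\le\frac1{640}.$$

Since $ak\le\delta(\beta)$, Proposition V.1 gives $r(\beta)^2\ge\theta Lk/36\gtrsim_\alpha\min\{\lambda\delta(\beta),\sqrt n\}$. In the original units, this is the claim. □

## VI. Discussions

The two main proofs give the integral in $N(\rho)$ the same meaning. To certify a radius $\rho$ at slack $\delta$, one must exclude perturbations with effective sparsity $k=\delta^2/\rho^2$. This takes about $k\log p$ distinct measurements. Measuring the loss on them to accuracy $\rho^2$ takes about

$$\frac{\sigma^2\sqrt{k\log p}}{\rho^2}=\frac{\sigma^2\delta\sqrt{\log p}}{\rho^3}$$

observations. Theorem IV.2 adds these costs over dyadic slacks. Theorem IV.1 shows that no design saves more than a constant factor by sharing observations between them.

The lower bounds require coverage for the given design. They do not apply when coverage is only averaged over a random design, as in [1]. They concern the slack term in (1), and we do not claim that $R(\beta)$ is optimal at each individual parameter. The improved certificate is centered at a Dantzig selector, so it does not lower the error of $\hat\beta_n$ itself.

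Finally, Assumption 1 lets us replace $\log(p/k)$ by $\log p$ for all $k\le n$. We have not determined the exact logarithmic factors when $p=n^{1+o(1)}$.
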